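# Schrödinger Mechanisms on Curved Spaces: Optimal Differential Privacy for Hyperbolic and Covariance-Valued Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—For many real-valued queries of small sensitivity, the best differentially private noise is a squared Schrödinger ground state. We ask what replaces it when the query takes values in a curved space. The natural guess is the ground state of the Laplace–Beltrami operator plus the cost, but on hyperbolic space this is never optimal. We show that the optimum over all mechanisms is a ground state on a solvable group of isometries, and we evaluate its error in two cases. Let $J$ be the privacy budget in units of Fisher information. On $d$-dimensional hyperbolic space, the least expected distance is asymptotic to $\operatorname{arsinh}\sqrt{(d-1)/J}+\kappa/\sqrt J$, where $\kappa\approx2.752$ comes from the first zero of the Airy function. At a fixed budget this is about $\frac12\log d$, against order $\sqrt d$ in flat space. On $d\times d$ covariance matrices with the affine-invariant metric, the least mean squared distance is $\frac{d^2}{J}\big(1+\frac d{1+J}\big)$ up to universal constants, for all $d$ and $J$. Explicit mechanisms attain both rates.**

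## I. Introduction

Alghamdi et al. [1] determined the best way to answer a long sequence of real-valued queries of small sensitivity under differential privacy (DP) [2]. Their argument starts from the fact that additive noise suffices [3]. The privacy loss then reduces to the Fisher information of the noise, which is minimized by a squared ground state. The resulting *Schrödinger mechanism* is even, so it commutes with every isometry of the line.

Many queries do not take values in a flat space. Hierarchical data are embedded in hyperbolic space $\mathbb H^d$. Covariance matrices are compared multiplicatively, and both their sensitivity and their error are measured in relative Frobenius norm [4], [5]. To first order, that norm is the affine-invariant metric on the cone $\mathbb P_d$ of positive definite matrices. What is the Schrödinger mechanism on these spaces, and does curvature make privacy cheaper or more expensive?

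We keep the regime of [1], and say that a mechanism has *budget* $J$ if $n$ queries of sensitivity $s$ cost $\varepsilon\approx nJs^2/2$. In $\mathbb R^N$ the least error at budget $J$ is about $\sqrt{N/J}$. Curvature changes this in both directions. On $\mathbb H^d$, the least expected distance is

$$(1+o(1))\Big(\operatorname{arsinh}\sqrt{\tfrac{d-1}{J}}+\tfrac{\kappa}{\sqrt J}\Big)\qquad\text{as } d+\tfrac1J\to\infty. \tag{1}$$

On $\mathbb P_d$, the least mean squared distance is of order

$$\frac{d^2}{J}\Big(1+\frac d{1+J}\Big), \tag{2}$$

which exceeds the flat value by a factor that can be of order $d$.

The mechanisms achieving (1) and (2) break the symmetry of the problem. The first moves its input toward an arbitrary public point at infinity. The second inflates the coordinates in an arbitrary public order. We prove the lower bound in (2) by showing that such sorting is unavoidable.

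### A. Related Work and Contributions

The Riemannian Laplace [6], Riemannian Gaussian [7] and heat-kernel [8] mechanisms are isotropic. So is the Gaussian sampling mechanism for covariances [5], which outputs the empirical covariance of $k$ fresh samples. It has budget $k/2$, and its output is singular when $k<d$. Wrapped Gaussian and Langevin mechanisms [8], [9] use a footpoint instead, and their accuracy depends on its distance from the input. Lower bounds such as [10] concern estimation from samples, which is a different problem from masking an arbitrary query of small sensitivity. To our knowledge, the optimal privacy–utility tradeoff on $\mathbb H^d$ or $\mathbb P_d$ has not been determined before.

Relative to this literature, we:

1) characterize the optimum over all mechanisms, including those that depend on $s$ (Theorems 1 and 2);
2) prove (1) with sharp constants (Theorem 3);
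3) prove (2) with no logarithmic gap (Theorem 4), including the range $J\ll d$ where no isotropic mechanism exists.

Several of our ingredients are classical. The reduction to equivariant mechanisms is the Hunt–Stein argument [11], and James and Stein [12] already used the triangular group to beat fully equivariant covariance estimators. The obstruction to isotropy is a form of McKean's spectral inequality [13]. Tessera's isoperimetric results for amenable Lie groups [14] correspond to an error $O(J^{-1/2})$ as $J\to0$, with a constant depending on the group. Noise with a random exponential scale appears in work on smooth sensitivity [15]. Our lower bounds integrate by parts against the score, as fingerprinting arguments do [10].

### B. Notation and Assumptions

Let $S$ be a connected solvable Lie group with identity $e$, Lie algebra $\mathfrak s$ of dimension $N$, and a left-invariant Riemannian distance $\rho$. We write $|z|=\rho(e,z)$ for $z\in S$, and $|v|$ for the norm of $v\in\mathfrak s$. Densities are taken with respect to Riemannian volume, which is left Haar measure. This setting includes $\mathbb R^N$ and every symmetric space of noncompact type. Our two examples, for $d\ge2$, are as follows.

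- **Hyperbolic space.** Let $m=d-1$ and $S=\{(\xi,h):\xi\in\mathbb R^m,\ h>0\}$, with product $(\xi,h)(\xi',h')=(\xi+h\xi',hh')$ and metric $(|d\xi|^2+dh^2)/h^2$. Then
$$\cosh|(\xi,h)|=\frac{1+|\xi|^2+h^2}{2h}. \tag{3}$$
- **Covariance matrices.** Let $S$ be the lower triangular matrices with positive diagonal, identified with $\mathbb P_d$ by $z\mapsto zz^\top$. Then $|z|=\|\log zz^\top\|_F$, and $|V|=\|V+V^\top\|_F$ for $V\in\mathfrak s$.

If $Z\sim p$, then $gp$ denotes the law of $gZ$. The Hellinger distance is $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$, and $D(\cdot\|\cdot)$ is the KL-divergence. For matrices, $\|\cdot\|$ is the operator norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Reporting $y$ on input $x$ costs $c(x^{-1}y)$.

**Assumption 1.** *The cost $c:S\to[0,\infty)$ is continuous, tends to infinity with $|z|$, and grows at most exponentially in $|z|$.*

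For example, $c(z)=|z|^\alpha$ gives the cost $\rho(x,y)^\alpha$.

## II. From DP to Fisher Information on a Group

A mechanism is a Markov kernel $P=(P_x)_{x\in S}$ on $S$. Fix $\delta\in(0,1)$. Let $\varepsilon_{n,s}(P)$ be the least $\varepsilon\ge0$ such that

$$\Big(\prod_{j=1}^nP_{x_j}\Big)(\mathcal A)\le e^{\varepsilon}\Big(\prod_{j=1}^nP_{x_j'}\Big)(\mathcal A)+\delta$$

for all events $\mathcal A$ and all inputs with $\max_j\rho(x_j,x_j')\le s$.

**Definition 1.** The *least cost at budget $J$ and sensitivity $s$* is

$$C_s(J):=\inf\Big\{\sup_x\mathbb E_{Y\sim P_x}c(x^{-1}Y)\ :\ \limsup_{n\to\infty}\frac{\varepsilon_{n,s}(P)}n\le\frac{Js^2}2\Big\}.$$

The analogue of additive noise is a *multiplicative* mechanism $Y=xZ$, where $Z\sim p$. For $v\in\mathfrak s$, define

$$I_v(p):=\sup_{t\ne0}\frac{4\,\mathsf H(e^{tv}p,p)^2}{t^2},\qquad D_vu(z):=\frac{d}{dt}u(e^{tv}z)\Big|_{t=0}. \tag{4}$$

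If every $I_v(p)$ is finite, then $p$ has a density $u^2$ and $I_v(p)=4\|D_vu\|_2^2$ (Appendix A). The matrix of this quadratic form in an orthonormal basis $v_1,\dots,v_N$ is the Fisher information $I(p)$. We write $I(p)\preceq J$ if $I_v(p)\le J|v|^2$ for all $v$, and set

$$C^\star(J):=\min\{\mathbb E_p[c]:I(p)\preceq J\}. \tag{5}$$

**Theorem 1.** *Under Assumption 1, for every $J>0$ the minimum in (5) is finite and attained, and*

$$\lim_{s\to0^+}C_s(J)=C^\star(J).$$

The proof also turns noise laws into mechanisms. If $I(p)\preceq J'<J$, an arbitrarily small regularization of $p$, independent of $s$, satisfies the constraint in Definition 1 for all small $s$.

## III. From Fisher Information to a Schrödinger Equation without Isotropy

### A. The Optimal Mechanism

For a positive semidefinite $N\times N$ matrix $\Lambda$, consider the operator

$$\mathcal H_\Lambda:=-4\sum_{i,j}\Lambda_{ij}D_{v_i}D_{v_j}+c.$$

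Let $\mathcal V$ be the space of real $u\in L^2$ for which $\sqrt c\,u$ and all the weak derivatives $D_vu$ lie in $L^2$. Let $E(\Lambda)$ be the infimum of the quadratic form of $\mathcal H_\Lambda$ over $u\in\mathcal V$ with $\|u\|_2=1$. A *ground state* is a minimizer.

**Theorem 2.** *Under Assumption 1,*

$$C^\star(J)=\max_{\Lambda\succeq0}\ \big\{E(\Lambda)-J\operatorname{tr}\Lambda\big\}.$$

*If $\Lambda$ is a maximizer and $p$ attains (5), then $\sqrt p$ is a ground state of $\mathcal H_\Lambda$. If moreover $\Lambda\succ0$, then $p$ is unique and strictly positive.*

For $S=\mathbb R$, this is the Schrödinger mechanism of [1].

### B. Comparison with the Laplace–Beltrami Ground State

The fields $D_v$ are right-invariant, while the metric is left-invariant. Consequently $\sum_iD_{v_i}^2$ differs from the Laplace–Beltrami operator $\Delta$. Call a noise law *isotropic* if it is invariant under the rotations $O(d)$ fixing $e$. Put $\chi(z)=\det\operatorname{Ad}(z)$ and

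$$J_0:=\frac{(d-1)^2}d\ \text{ on }\mathbb H^d,\qquad J_0:=\frac{d-1}6\ \text{ on }\mathbb P_d.$$

**Proposition 1.** *Let $S$ be $\mathbb H^d$ or $\mathbb P_d$, and let $c(z)=|z|^\alpha$ with $\alpha\ge1$.*

1) *For $a>0$, let $y$ be the positive normalized ground state of $-4a\Delta+c$, with eigenvalue $\lambda$. Then $\mathcal H_{a\mathrm{Id}}$ has ground state $\sqrt\chi\,y$, and $E(a\mathrm{Id})=\lambda-aNJ_0$.*
2) *An isotropic $p$ can satisfy $I(p)\preceq J$ only if $J\ge J_0$. On $\mathbb H^d$, it then has $\mathbb E_p|Z|\ge\operatorname{artanh}\sqrt{J_0/J}$.*
3) *On $\mathbb H^d$, no isotropic $p$ attains (5), whatever the value of $J$.*

On $\mathbb H^d$, $\chi=h^{d-1}$ is the Poisson kernel of the point at infinity. Tilting the isotropic ground state by this kernel leaves the cost unchanged, and it lowers the Fisher information, averaged over directions, by exactly $J_0$.

DP depends on the worst direction, however, so the maximizer $\Lambda$ need not be scalar. The next section treats the worst direction directly.

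## IV. From the Variational Problem to the Horospherical Airy and Dyadic Cholesky Mechanisms

### A. Hyperbolic space: optimality of one-sided Airy noise

Let $a_1\approx-2.338$ be the largest zero of the Airy function $\mathsf{Ai}$, and put

$$\kappa:=\big(16|a_1|^3/27\big)^{1/2}\approx2.752.$$

**Definition 2.** Let $G\sim\mathcal N(0,\mathrm{Id}_m)$. Independently, let $T\ge0$ have density proportional to $\mathsf{Ai}(\beta t+a_1)^2$, where $\beta^2=3J/(4|a_1|)$. The *horospherical Airy mechanism* is

$$(\xi,h)\ \longmapsto\ \Big(\xi+\frac{he^T}{\sqrt J}\,G,\ \ he^T\sqrt{1+m/J}\Big).$$

**Theorem 3.** *Let $S=\mathbb H^d$ and $c(z)=|z|$. For all $d\ge2$ and $J>0$, the horospherical Airy noise has $I\preceq J$ and expected cost at most*

$$B(d,J):=\operatorname{arsinh}\sqrt{\frac{d-1}J}+\frac{\kappa}{\sqrt J}.$$

*Moreover, $C^\star(J)/B(d,J)\to1$ whenever $d+1/J\to\infty$.*

As an illustration, take $J=2d$ with $d$ large. The optimal error is $0.658$, the Euclidean optimum is $0.707$, and every isotropic mechanism has error at least $0.881$.

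As $J\to0$, the leading term $\kappa/\sqrt J$ is the same in every dimension. On the line the corresponding constant involves a zero of $\mathsf{Ai}'$ [1]. Here it involves a zero of $\mathsf{Ai}$, because shrinking the horizontal noise leaks exponentially much information and so acts as a hard wall.

### B. Covariance matrices: optimality of dyadic Cholesky noise

For a random $Z\in S$, let $\Phi(Z):=\mathbb E\|Z\|^2\cdot\mathbb E\|Z^{-1}\|^2\ge1$. By *Wishart noise* we mean the Cholesky factor of the empirical second-moment matrix of $\lfloor2J\rfloor$ standard Gaussian vectors.

**Definition 3.** The *dyadic Cholesky mechanism* maps $\Sigma=xx^\top$, with $x\in S$, to $xZZ^\top x^\top$. If $J\ge8d$, then $Z$ is Wishart noise, as in [5]. Otherwise $Z$ is built in three steps.

1) If $J\ge8$, start with Wishart noise of size $b=\lfloor J/8\rfloor$. If $J<8$, start with size $b=1$ and noise $e^{U/2}$, where $U$ has density proportional to $\cos^2(\sqrt J\,t/2)$ on $|t|\le\pi/\sqrt J$.
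2) Given independent copies $Z_1,Z_2$ of the noise of size $r$, and an independent $r\times r$ standard Gaussian matrix $G$, define the noise of size $2r$ as
$$\begin{pmatrix}Z_1&0\\0&\gamma Z_2\end{pmatrix}\begin{pmatrix}\mathrm{Id}&0\\G/\sqrt r&\mathrm{Id}\end{pmatrix},\qquad\gamma^2=\Phi(Z_1)\max\Big\{1,\frac r{2J}\Big\}. \tag{6}$$
3) Once the size is at least $d$, keep the leading $d\times d$ block. Rescale it by a constant so that $\mathbb E\|Z\|^2=\mathbb E\|Z^{-1}\|^2$.

**Theorem 4.** *Let $S=\mathbb P_d$ and $c(z)=|z|^2$. For all $d\ge2$ and $J>0$,*

$$C^\star(J)\asymp\frac{d^2}J\Big(1+\frac d{1+J}\Big).$$

*The dyadic Cholesky noise has $I\preceq J$ and satisfies the stronger upper bound*

$$\mathbb E\|\log ZZ^\top\|^2\lesssim\frac dJ\Big(1+\frac d{1+J}\Big). \tag{7}$$

Thus the logarithm of the best multiplicative approximation factor has three regimes. In root mean square, it is of order $\sqrt{d/J}$ for $J\ge d$, of order $d/J$ for $1\le J\le d$, and of order $d/\sqrt J$ for $J\le1$.

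The lower bound rests on a sorting property. For $W=ZZ^\top$, $t\in\mathbb R$ and a set of indices $A$, define

$$R(t):=(\mathrm{Id}+e^{-t}W)^{-1},\qquad F_A(t):=\frac1{|A|}\sum_{i\in A}R_{ii}(t). \tag{8}$$

Then $F_A$ is the distribution function of a random probability measure $\mu_A$. This measure is a mixture of standard logistic laws centered at the log-eigenvalues of $W$, so its density lies in $(0,1/4]$. It records the scales on which the coordinates in $A$ are reported.

**Lemma 1.** *Suppose that $Z\sim p$ and $I(p)\preceq J$. Let $A,B$ be sets of $b$ indices each, with $\max A<\min B$. Let $\theta$ be the median of $\mu_{A\cup B}$, and put $\eta:=F_B(\theta)=1-F_A(\theta)$. Then*

$$\mathbb E[\eta^2]\le2\sqrt{(J+1)/b}.$$

So when $b\gg J+1$, the later block lies almost entirely above the earlier one. Applying this at every dyadic scale stacks about $d/(J+1)$ blocks on top of one another.

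Our results concern the limit in Definition 1. We do not determine the optimum at fixed $s$, or the sharp constants in Theorem 4.

## Appendix A: An Auxiliary Lemma

Definition (4) makes sense for any flow on a probability space. For translations of $\mathbb R$ it gives the usual Fisher information.

**Lemma 2.**

1) *$I_v$ is convex and weakly lower semicontinuous. It does not increase under a map that intertwines the flow $e^{tv}$ with another flow.*
2) *All $I_v(p)$ are finite if and only if $p$ has a density $u^2$, $u\ge0$, with all $D_vu\in L^2$. In that case $I_v(p)=4\|D_vu\|_2^2$. If $I(p)\preceq J$, then $\mathsf H(gp,p)\le|g|\sqrt J/2$.*
3) *If $I(p)\preceq J$, $f$ is smooth, and $f$ and $D_vf$ are bounded, then*
$$|\mathbb E_p[D_vf]|\le|v|\sqrt{J\,\mathbb E_p[f^2]}. \tag{9}$$

*Proof.* Part 1 follows from the joint convexity, lower semicontinuity and data processing properties of $\mathsf H^2$.

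For part 2, write $g$ near $e$ as $e^{t_1v_1}\cdots e^{t_Nv_N}$. Finiteness of the $I_{v_i}(p)$ gives $\mathsf H(gp,p)\to0$ as $g\to e$. Hence $p$ is the total variation limit of its mollifications, and so has a density $u^2$. Left translations are unitary on $L^2$. For a one-parameter unitary group, the difference quotients of $u$ are bounded exactly when $u$ is in the domain of the generator, and the supremum of their norms is then $\|D_vu\|_2$. The bound on $\mathsf H(gp,p)$ follows by integrating along a shortest path from $e$ to $g$.

For part 3, let $u_t^2$ be the density of $e^{tv}p$. Then
$$\mathbb Ef(e^{tv}Z)-\mathbb Ef(Z)=\int f\,(u_t-u)(u_t+u).$$
Divide by $t$, let $t\to0$, and apply Cauchy–Schwarz. □

## Appendix B: Proofs of Theorems 1 and 2

Solvable groups are amenable. By Reiter's condition [11], there are probability densities on $S$ whose left translates are arbitrarily close to them in total variation, uniformly over any given compact set of translations. By inversion, the same holds for right translates.

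**Preliminaries.** Since $\big||gz|-|z|\big|\le|g|$, a cutoff $\psi(|z|/r)$ has $D_v$-derivative $O(|v|/r)$. Compactly supported members of $\mathcal V$ are ordinary $H^1$ functions and can be mollified. Hence $C_c^\infty$ is dense in $\mathcal V$.

Choose a unit vector $u\in L^2$ whose left translates by $|g|\le1$ are within $\zeta$ of $u$. Fix a smooth probability density $f$ supported in the unit ball. Then $\|f*u-u\|_2\le\zeta$. Also $D_v(f*u)=(D_vf)*u$ and $\int D_vf=0$, so $\|D_v(f*u)\|_2\le\zeta\|D_vf\|_1$. Cutting off and normalizing shows that $C^\star(J)<\infty$ for every $J>0$.

By Lemma 2, $C^\star$ is convex, and hence continuous on $(0,\infty)$. A bound on $\mathbb E_p[c]$ gives tightness, so the minimum is attained by lower semicontinuity.

**Converse.** Let $P$ satisfy the constraint in Definition 1, with cost at most $C$. Suppose that $\rho(x,x')\le s$ and $t<D(P_x\|P_{x'})$. Consider the event that the log-likelihood ratio of $n$ independent outputs exceeds $nt$. Its probability tends to $1$ under $P_x^{\otimes n}$, and is at most $e^{-nt}$ under $P_{x'}^{\otimes n}$. So $\varepsilon_{n,s}\ge nt-O(1)$, and therefore $D(P_x\|P_{x'})\le Js^2/2$.

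Adding the two KL-divergences and using $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives
$$\mathsf H(P_x,P_{x'})^2\le Js^2/4.$$

Let $Q_x=x^{-1}P_x$. For $|g|\le s$, the last bound reads $\mathsf H(gQ_{xg},Q_x)^2\le Js^2/4$. Average over $x\sim\pi_j$, where the $\pi_j$ are asymptotically right-invariant. The measures $\int Q_{xg}\,d\pi_j$ and $\int Q_x\,d\pi_j$ differ by $o(1)$ in total variation. By convexity, tightness and lower semicontinuity, a weak limit point $p_s$ of the latter satisfies

$$\mathbb E_{p_s}[c]\le C,\qquad\mathsf H(gp_s,p_s)\le s\sqrt J/2\quad\text{for }|g|\le s.$$

For a unit vector $v$, the triangle inequality now gives $\mathsf H(e^{tv}p_s,p_s)\le\lceil|t|/s\rceil\,s\sqrt J/2$. Let $s\to0$ along a sequence of mechanisms whose costs tend to $\liminf_sC_s(J)$. Any weak limit point $p$ of the $p_s$ has $I(p)\preceq J$. Thus $C^\star(J)\le\liminf_sC_s(J)$.

**Achievability.** Let $p$ have finite cost and satisfy $I(p)\preceq J'<J$. Approximate $\sqrt p$ in $\mathcal V$ by a unit vector $u\in C_c^\infty$. Balls in $S$ have at most exponential volume, so for large $K$ the density $w\propto e^{-K|z|}$ has finite cost. It also has $I(w)\preceq K^2$.

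Put $q=(1-\zeta)u^2+\zeta w$. For a close enough approximation and small $\zeta$, we have $I(q)\preceq J''<J$, and $\mathbb E_q[c]$ is as close to $\mathbb E_p[c]$ as desired. Since $u$ is smooth with compact support, there is a constant $L$ such that $|\log q(g^{-1}z)-\log q(z)|\le L|g|$.

As $r\to1$, we have $r\log r-r+1=(2+o(1))(\sqrt r-1)^2$. Hence, for small $s$ and $|g|\le s$,

$$D(gq\|q)\le(2+o(1))\,\mathsf H(gq,q)^2\le Js^2/2.$$

The log-likelihood ratios of the mechanism $Y=xZ$, $Z\sim q$, are bounded by $Ls$. Hoeffding's inequality therefore gives
$$\varepsilon_{n,s}\le nJs^2/2+Ls\sqrt{2n\log(1/\delta)}.$$
So $\limsup_sC_s(J)\le C^\star(J')$. Letting $J'\uparrow J$ proves Theorem 1.

**Duality.** Problem (5) minimizes a linear functional over the convex set $\{p:\sqrt p\in\mathcal V\}$, subject to a finite-dimensional matrix-convex constraint. A strictly feasible point exists because $C^\star(J/2)<\infty$. Lagrange duality [16, Section 8.6] gives

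$$C^\star(J)=\max_{\Lambda\succeq0}\inf_p\big\{\mathbb E_p[c]+\operatorname{tr}(\Lambda I(p))-J\operatorname{tr}\Lambda\big\},$$

and every optimal $p$ attains the inner infimum at a maximizing $\Lambda$. The first two terms are the quadratic form of $\mathcal H_\Lambda$ at $\sqrt p$. This form is unchanged by $u\mapsto|u|$, so its infimum over $p$ is $E(\Lambda)$.

If $\Lambda\succ0$, the operator is elliptic. For any ground state $u$, Harnack's inequality applied to the ground state $|u|$ shows that $u$ has no zeros. Two ground states therefore cannot be orthogonal, and the ground state is unique up to sign. This proves Theorem 2. □

## Appendix C: Proof of Proposition 1

Let $X_v$ be the left-invariant vector field of $v$, and let $\tau(v)=\operatorname{tr}\operatorname{ad}v$. On $\mathbb H^d$ we have $|\tau|^2=(d-1)^2$. On $\mathbb P_d$ we have $|\tau|^2=\frac14\sum_i(2i-1-d)^2=d(d^2-1)/12$. In both cases $|\tau|^2=NJ_0$.

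Differentiating $\int f(zg)\,dz=\chi(g)\int f$ gives

$$\langle X_vw,w\rangle=\tau(v)/2\qquad\text{for }w\in H^1,\ \|w\|_2=1. \tag{10}$$

By Cauchy–Schwarz, $4\|\nabla w\|_2^2\ge NJ_0$ for such $w$.

Every isotropic function satisfies $f(z^{-1})=f(\sigma z)$ for an isometry $\sigma$ that fixes $e$ and commutes with rotations. On $\mathbb H^d$, $\sigma$ is the identity. On $\mathbb P_d$ it is $W\mapsto W^{-1}$, because $z^{-1}z^{-\top}$ and $(zz^\top)^{-1}$ have the same spectrum.

*Part 1.* The map $u\mapsto\tilde u(z)=\sqrt{\chi(z)}\,u(z^{-1})$ is a unitary involution of $L^2$ that preserves $\int cu^2$. Differentiating shows that $\|D_vu\|_2=\|X_v\tilde u-\frac12\tau(v)\tilde u\|_2$. Expanding the square, using (10) and summing over the basis gives

$$\operatorname{tr}I(u^2)=4\|\nabla\tilde u\|_2^2-NJ_0.$$

Hence the ground state of $\mathcal H_{a\mathrm{Id}}$ is $\tilde y$, with energy $\lambda-aNJ_0$. By uniqueness, $y$ is invariant under all isometries fixing $e$. So $\tilde y=\sqrt\chi\,y$.

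*Part 2.* Let $p=u^2$ be isotropic, and put $\check u(z)=u(z^{-1})=u(\sigma z)$. The function $|\nabla\check u|^2$ is isotropic, so

$$\sum_i(D_{v_i}u)^2(z)=|\nabla\check u|^2(z^{-1})=|\nabla\check u|^2(\sigma z)=|\nabla u|^2(z).$$

Thus $NJ\ge\operatorname{tr}I(p)=4\|\nabla u\|_2^2\ge NJ_0$.

On $\mathbb H^d$ we have $\Delta|z|=(d-1)\coth|z|$. Integration by parts gives $(d-1)\,\mathbb E\coth|Z|\le2\|\nabla u\|_2\le\sqrt{dJ}$. The stated bound follows because $\coth$ is convex and decreasing on $(0,\infty)$.

*Part 3.* Let $p$ be isotropic, with finite cost and finite information. The map $(\xi,h)\mapsto(\xi,e^th)$ is a right translation, so it preserves $I(p)$. Its generator $X=h\partial_h$ has unit length and divergence $1-d$. By the divergence theorem, $X|z|$ has negative average on every sphere centered at $e$. The derivative of the cost at $t=0$ is therefore $\alpha\,\mathbb E\big[|Z|^{\alpha-1}X|Z|\big]<0$, so $p$ is not optimal. □

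## Appendix D: Proof of Theorem 3

**The one-sided Airy inequality.** The Dirichlet ground state of $-u''+tu$ on $[0,\infty)$ is $\mathsf{Ai}(t+a_1)$, with eigenvalue $|a_1|$. If $U\ge0$ has finite Fisher information $I(U)$, the square root of its density is in $H^1(\mathbb R)$ and vanishes at $0$. Applying the variational principle to $\lambda U$ gives $I(U)/(4\lambda^2)+\lambda\mathbb EU\ge|a_1|$ for all $\lambda>0$. Minimizing over $\lambda$ yields

$$\sqrt{I(U)}\ \mathbb EU\ge\kappa. \tag{11}$$

For the ground state itself the minimum is at $\lambda=1$, so its information is $4|a_1|/3$ and its mean is $2|a_1|/3$. Thus the variable $T$ in Definition 2 has $I(T)=J$ and $\mathbb ET=\kappa/\sqrt J$.

**Upper bound.** The noise is $Z=(0,e^T)(G/\sqrt J,h_0)$, where $h_0=\sqrt{1+m/J}$. In the coordinates $(T,G)$, Haar measure is a multiple of Lebesgue measure. The direction $(v,a)\in\mathbb R^m\times\mathbb R$ acts as $a\partial_T+\sqrt Je^{-T}v\cdot\nabla_G$. The two resulting scores are uncorrelated, so

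$$I_{(v,a)}=Ja^2+J|v|^2\,\mathbb Ee^{-2T}\le J(a^2+|v|^2).$$

By (3), $\mathbb E\cosh|(G/\sqrt J,h_0)|=h_0$. The triangle inequality and Jensen's inequality give $\mathbb E|Z|\le\mathbb ET+\operatorname{arcosh}h_0=B(d,J)$.

**Lower bound.** Let $Z=(\xi,h)$ attain (5). Minimizing (3) over $h$ gives $|Z|\ge\operatorname{arsinh}|\xi|$. Horizontal flows translate $\xi$, and the vertical flow translates $\log|\xi|$. So each $\xi_i$, and also $\log|\xi|$, has Fisher information at most $J$.

For $m\ge3$, apply (9) to $f_i=\xi_i/(|\xi|^2+\zeta)$ in the $i$th horizontal direction, and sum over $i$. We have
$$\sum_i\partial_if_i\ge\frac{m-2}{|\xi|^2+\zeta},\qquad\sum_if_i^2\le\frac1{|\xi|^2+\zeta}.$$
Using Cauchy–Schwarz and letting $\zeta\downarrow0$ gives Hardy's inequality,

$$\mathbb E|\xi|^{-2}\le mJ/(m-2)^2. \tag{12}$$

For every $m\ge1$ and $t>0$, we then have

$$\Pr\big(|\xi|\le t\sqrt{m/J}\big)\le3t. \tag{13}$$

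For $m\ge3$, this holds because (12) bounds the probability by $\min\{1,9t^2\}$. For $m\le2$, it holds because the density of $\xi_1$ is at most $\sqrt J/2$.

Take a sequence with $d+1/J\to\infty$. After passing to a subsequence, there are two cases.

*Case 1: $\inf J>0$, so that $d\to\infty$.* The function $w\mapsto\operatorname{arsinh}(w^{-1/2})$ is convex and decreasing. By (12) and the concavity of $\operatorname{arsinh}$,

$$\mathbb E|Z|\ge(1-2/m)\operatorname{arsinh}\sqrt{m/J}.$$

Also $\sqrt J\operatorname{arsinh}\sqrt{m/J}\to\infty$, since this quantity increases with $J$. So the second term of $B(d,J)$ is negligible.

*Case 2: $J\to0$.* The variable $U=\sqrt J\,\log\big(|\xi|\sqrt{J/m}\big)$ has $I(U)\le1$. By (13), its negative part has mean at most $3\sqrt J$. If $\liminf\mathbb EU<\kappa$, a subsequence would converge weakly to a nonnegative variable with information at most $1$ and mean less than $\kappa$. This contradicts (11). Hence

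$$\mathbb E|Z|\ge\mathbb E\log(2|\xi|)\ge\log\big(2\sqrt{m/J}\big)+\frac{\kappa-o(1)}{\sqrt J}=(1-o(1))\,B(d,J).\qquad\square$$

## Appendix E: Proof of Lemma 1

Write $\bar R=\mathrm{Id}-R=e^{-t}WR$ and $R'=\partial_tR=R\bar R\succ0$. For $i>j$, let $D_{ij}$ be the derivative in the direction of the matrix unit $E_{ij}\in\mathfrak s$, which has $|E_{ij}|^2=2$. Then $D_{ij}W=E_{ij}W+WE_{ji}$. At fixed $t$, this gives

$$D_{ij}R=-RE_{ij}\bar R-\bar RE_{ji}R,\qquad D_{ij}R_{ij}=-R_{ii}\bar R_{jj}+R_{ij}^2. \tag{14}$$

Let $\Pi_A,\Pi_B$ be the coordinate projections, and let $\Pi=\Pi_A+\Pi_B$. The median $\theta$ is the smooth function of $Z$ defined by $\operatorname{tr}(\Pi R(\theta))=b$. From now on, all matrices are evaluated at $\theta$. Implicit differentiation gives
$$D_{ij}\theta=\frac{2(\bar R\Pi R)_{ji}}{\operatorname{tr}(\Pi R')}.$$

For $i\in B$ and $j\in A$, set $f_{ij}=R_{ij}(\theta)$. Then

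$$-D_{ij}f_{ij}=R_{ii}\bar R_{jj}-R_{ij}^2-\frac{2R'_{ij}(\bar R\Pi R)_{ji}}{\operatorname{tr}(\Pi R')}. \tag{15}$$

This expression is bounded, because $2|R'_{ij}|\le R'_{ii}+R'_{jj}\le\operatorname{tr}(\Pi R')$. So (9) applies to $f_{ij}$.

Now sum (15) over $i\in B$ and $j\in A$. The first terms sum to $b^2F_B(\theta)(1-F_A(\theta))=b^2\eta^2$. Since $\|R-\mathrm{Id}/2\|\le1/2$, we have $\sum R_{ij}^2\le b/4$. For the last terms, $\|\bar R\Pi R\|\le1$ gives

$$\Big|\sum R'_{ij}(\bar R\Pi R)_{ji}\Big|=\big|\operatorname{tr}(\Pi_BR'\Pi_A\,\bar R\Pi R)\big|\le\|\Pi_B\sqrt{R'}\|_F\,\|\sqrt{R'}\,\Pi_A\|_F\le\tfrac12\operatorname{tr}(\Pi R').$$

Together they therefore contribute at most $1$. By (9) and Cauchy–Schwarz,

$$b^2\,\mathbb E[\eta^2]-\frac b4-1\le\sum\sqrt{2J\,\mathbb Ef_{ij}^2}\le\sqrt{2J}\cdot b\cdot\sqrt{b/4}.$$

Hence $\mathbb E[\eta^2]\le\sqrt{J/(2b)}+5/(4b)\le2\sqrt{(J+1)/b}$. □

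## Appendix F: Proof of Theorem 4

### A. The Upper Bound

**Wishart noise.** Let $k=\lfloor2J\rfloor$. A standard Gaussian vector has information $|V|^2/2$ for the flow $e^{tV}$. By Lemma 2, Wishart noise has $I\preceq k/2\le J$.

Suppose its size $r$ satisfies $J\ge8r$, so that $k\ge16r$. We use two standard facts about a $k\times r$ standard Gaussian matrix.

- Its singular values lie in $\sqrt k\pm(\sqrt r+t)$, except with probability $2e^{-t^2/2}$ [17].
- Its least singular value is below $\sqrt k/t$ with probability at most $\big(\frac{ek}{(k-r+1)t}\big)^{k-r+1}$ [18, Proposition A.3]. For $r=1$, this is the usual chi-square bound.

For $W=ZZ^\top$, these give $\mathbb E\|W-\mathrm{Id}\|^4\lesssim(r/k)^2$ and $\mathbb E\|W^{-1}\|^4\lesssim1$. In particular, $\Phi(Z)\lesssim1$. Since $\|\log W\|\le\|W-\mathrm{Id}\|\max\{1,\|W^{-1}\|\}$, Cauchy–Schwarz gives $\mathbb E\|\log W\|^2\lesssim r/J$. This proves (7) when $J\ge8d$.

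**The recursion.** Now let $J<8d$. The scalar starting noise has information exactly $J$ and $\log\Phi\le2\pi/\sqrt J$. So in both starting cases,

$$I\preceq J,\qquad b\asymp1+J,\qquad b\le d,\qquad\log\Phi_0\lesssim1+J^{-1/2}.$$

In the coordinates $(Z_1,Z_2,G)$ of (6), Haar measure is the product of two Haar measures and Lebesgue measure. Let $V$ have diagonal blocks $V_1,V_2$ and lower block $V_{21}$. Its flow moves $Z_i$ with velocity $V_iZ_i$, and moves $G$ with velocity $(\sqrt r/\gamma)Z_2^{-1}V_{21}Z_1$.

The scores of $Z_1$ and $Z_2$ are independent and centered, and the score of $G$ is centered given $(Z_1,Z_2)$. Therefore

$$\begin{aligned}I_V&\le J|V_1|^2+J|V_2|^2+\frac r{\gamma^2}\,\mathbb E\|Z_2^{-1}V_{21}Z_1\|_F^2\\&\le J\big(|V_1|^2+|V_2|^2+2\|V_{21}\|_F^2\big)=J|V|^2.\end{aligned}$$

The second factor in (6) and its inverse have norm at most $1+\|G\|/\sqrt r$, whose second moment is bounded by a universal constant. As $\gamma\ge1$, the values $\Phi_\ell$ at size $2^\ell b$ satisfy

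$$\Phi_{\ell+1}\lesssim\gamma^2\Phi_\ell\le2^\ell\max\{1,1/J\}\,\Phi_\ell^2.$$

Taking logarithms, dividing by $2^{\ell+1}$ and summing gives $\log\Phi_\ell\lesssim2^\ell(1+J^{-1/2})$. The recursion stops with $2^\ell\le2d/b$.

Passing to the leading block is a group homomorphism that does not increase $\|Z\|$ or $\|Z^{-1}\|$. It preserves the bound $I\preceq J$ by Lemma 2. Rescaling changes neither $I$ nor $\Phi$. After rescaling,

$$\mathbb E\,e^{\|\log ZZ^\top\|}\le\mathbb E\|Z\|^2+\mathbb E\|Z^{-1}\|^2=2\sqrt{\Phi(Z)}.$$

Markov's inequality now gives
$$\mathbb E\|\log ZZ^\top\|^2\lesssim(1+\log\Phi(Z))^2\lesssim\frac{d^2}{J(1+J)}.$$
This proves (7). The upper bound on $C^\star(J)$ follows from $|Z|^2\le d\,\|\log ZZ^\top\|^2$.

### B. The Lower Bound

Let $Z\sim p$ with $I(p)\preceq J$.

**Step 1: two flat bounds.** We first show that

$$\mathbb E|Z|^2\ge1/J\qquad\text{and}\qquad\mathbb E|Z|^2\gtrsim\min\{d,\ d^2/J\}. \tag{16}$$

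The unit direction $\mathrm{Id}/(2\sqrt d)$ translates $d^{-1/2}\log\det W$ at unit speed. This variable is at most $|Z|$ in absolute value, so the Cramér–Rao inequality gives the first bound.

For the second, take $t=0$ in (8) and put $x=\mathbb E\|R-\mathrm{Id}/2\|_F^2$. Then $x\le\mathbb E|Z|^2/16$, and we may assume that $x\le d/100$. With $e_i=|R_{ii}-1/2|$, we have $R_{ii}\bar R_{jj}\ge\frac14-\frac12(e_i+e_j)$ and $\mathbb E\sum_ie_i\le d/10$. Summing (14) over $i>j$ and applying (9) gives

$$\frac{d^2}{30}\le\frac{3d(d-1)}{40}-\frac x2\le\sum_{i>j}\sqrt{2J\,\mathbb ER_{ij}^2}\le d\sqrt{Jx/2}.$$

So $x\gtrsim d^2/J$, which proves (16).

**Step 2: the gap between two blocks.** Let $A,B,\theta,\eta$ be as in Lemma 1, and put $\operatorname{gap}(Z)=\operatorname{med}\mu_B-\operatorname{med}\mu_A$. We claim that, for $t>0$,

$$\Pr\big(\operatorname{gap}(Z)<2+t\big)\le4\,\mathbb E\eta+t\sqrt{Jb}/2. \tag{17}$$

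The densities of $\mu_A$ and $\mu_B$ are at most $1/4$. So $\eta\le1/4$ forces $\operatorname{med}\mu_A\le\theta-1$ and $\operatorname{med}\mu_B\ge\theta+1$. Hence $\Pr(\operatorname{gap}(Z)<2)\le4\,\mathbb E\eta$.

Let $g=e^{t\Pi_A/2}$, so that $|g|=t\sqrt b$. The matrix (8) for $gZ$ has diagonal entries

$$R^g_{jj}(r)=\Gamma_{jj}\,\big[(W+\Gamma)^{-1}\big]_{jj},\qquad\Gamma=e^rg^{-2}.$$

Matrix inversion reverses the semidefinite order. It follows that $R^g_{jj}(r)\ge R_{jj}(r)$ for $j\in B$, and that $R^g_{jj}(r+t)\le R_{jj}(r)$ for $j\in A$. So $g$ does not raise the median of $\mu_B$, and it raises the median of $\mu_A$ by at least $t$. That is, $\operatorname{gap}(gZ)\le\operatorname{gap}(Z)-t$.

By Lemma 2, the laws of $gZ$ and $Z$ are within $\mathsf H(gp,p)\le t\sqrt{Jb}/2$ in total variation. This proves (17).

**Step 3: stacking the blocks.** Let $b=\lceil K(J+1)\rceil$, where $K$ is a large universal constant. Assume that $d\ge2b$, and let $L$ be maximal with $2^Lb\le d$. Arrange the first $2^Lb$ indices, in order, into a complete binary tree whose leaves have size $b$. Each internal node $w$ has a median $\theta_w$ and a value $\eta_w$, defined from its two children. At height $\ell\ge1$, Lemma 1 gives

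$$\mathbb E\eta_w\le\sqrt2\,K^{-1/4}\,2^{-(\ell-1)/4}. \tag{18}$$

There are $q=2^{L-1}>d/(4b)$ nodes of height one. For such a node $\nu$, define an interval $\Omega_\nu$ by intersecting one half-line for each strict ancestor $w$. The half-line is $(-\infty,\theta_w]$ if $\nu$ lies in the earlier child of $w$, and $(\theta_w,\infty)$ otherwise. The intervals $\Omega_\nu$ are pairwise disjoint.

For a fixed ancestor $w$, the mass that $\mu_\nu$ puts on the wrong side of $\theta_w$, averaged over the $\nu$ below $w$, equals $\eta_w$. A union bound and (18) give

$$\mathbb E\,\frac1q\sum_\nu\mu_\nu(\Omega_\nu^c)\le\sqrt2\,K^{-1/4}\sum_{\ell\ge2}2^{-(\ell-1)/4}\le8K^{-1/4}.$$

Put $\omega=2+1/(4\sqrt{Jb})$. Call $\nu$ *good* if $\mu_\nu(\Omega_\nu^c)<1/4$ and the gap between its two leaves is at least $\omega$. By (17), (18) and Markov's inequality, the expected fraction of nodes that are not good is at most $38K^{-1/4}+1/8$. Fix $K$ so that this is at most $1/4$. Then, with probability at least $1/2$, at least $q/2$ nodes are good.

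If $\nu$ is good, each of its leaves gives $\Omega_\nu$ mass greater than $1/2$. So $\Omega_\nu$ contains both leaf medians and has length at least $\omega$.

Let $r=q\omega/16$, and suppose that $q\ge16$. At most $2r/\omega+2\le q/4$ of the good intervals meet $[-r,r]$. On the event above, at least $q/4$ good intervals therefore miss $[-r,r]$, and the measure at the root puts mass at least $3/16$ outside it.

The root contains more than half of all indices, and $\mu_{\{1,\dots,d\}}$ has second moment $|Z|^2/d+\pi^2/3$. Hence

$$\frac{\mathbb E|Z|^2}d+\frac{\pi^2}3\ge\frac3{64}\Big(\frac{q\omega}{16}\Big)^2.$$

Since $\omega\ge2$, the term $\pi^2/3$ can be absorbed once $q$ exceeds a universal constant. So there is a universal $K_1$ such that, for $d\ge K_1(J+1)$,

$$\mathbb E|Z|^2\gtrsim d\,q^2\omega^2\gtrsim\frac{d^3}{(J+1)^2}\Big(1+\frac1{J(J+1)}\Big)\asymp\frac{d^3}{J(J+1)}. \tag{19}$$

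**Step 4: conclusion.** If $d\ge K_1(J+1)$, then (19) has the order claimed in Theorem 4. Otherwise the claimed order is $d^2/J$. For $J\ge1$ we then have $d^2/J\lesssim d$, so the second bound in (16) suffices. For $J<1$ we have $d\le2K_1$, so the first bound in (16) suffices. □
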